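\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,enumitem}
\usepackage[round]{natbib}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{corol}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Consistency of the RobHyt M-Estimator:\\ A Short Proof without Uniform Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Losses with a bounded derivative are useful for differential privacy because they limit the effect of any single record. Slavkovic and Molinari proposed one such loss, the Robust Hyperbolic Tangent (RobHyt) function. Their main result is that the associated M-Estimator is consistent whenever its tuning constant diverges, at any rate. We give a three-paragraph proof that uses only monotone convergence, the scalar law of large numbers and compactness. It adapts Wald's classical argument by taking one infimum over both the parameter and the tuning constant. It gives almost sure convergence and does not use two of the listed hypotheses. An example shows that regularity of the score in the parameter, which the original statement leaves implicit, cannot be omitted altogether.
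\end{abstract}

\noindent\textbf{\textit{Keywords---}} M-Estimation, Consistency, Robust Statistics, Log-Cosh Loss, Objective Perturbation

\section{Introduction}

Releasing an estimate computed from confidential data requires control over how much it reveals about each individual. Differential privacy \citep{dwork2006} obtains this control by adding noise in proportion to the influence of one record, which is also the quantity that robust statistics seeks to limit. This connection was developed by \citet{dwork2009}, and pursued for M-Estimators by \citet{chaudhuri2012} and \citet{avella2021}, among others.

\citet{sm2021} brought a rescaled log-cosh loss, which they call RobHyt, into the objective perturbation mechanism of \citet{chaudhuri2011} and \citet{kifer2012}. The loss has a tuning constant $k$ and approaches the squared loss as $k$ grows. Their main result (their Proposition~1) states that the non-private estimator is consistent for every sequence $k_n\to\infty$. Their argument compares the two losses by a Taylor expansion, bounds the cubic remainder and the sampling error, and then appeals to the consistency theorem of \citet{newey1994}. That theorem requires the empirical criterion to converge uniformly, whereas the bounds are obtained at a fixed parameter value. As we show below, uniform convergence can fail under their hypotheses even for smooth scores.

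It has been known since \citet{wald1949} that consistency needs only one-sided control of the criterion. For a fixed loss, see \citet{huber1967}, \citet[Theorem~5.14]{vdv1998} and the elementary treatment of \citet{chafai2007}. The same principle underlies the epi-convergence approach of \citet{hess1996} and \citet{royset2020}. Closest to our setting, \citet{feinberg2022} prove general limit theorems in which the loss varies along with the measure, using Pasch--Hausdorff envelopes or Fatou lemmas for weakly converging measures.

In this paper we prove the result of Slavkovic and Molinari directly, without invoking any of these theorems. The scheme of local infima, monotone convergence and a finite cover is Wald's, and taking a lower limit jointly in the index and the parameter is the basic idea of epi-convergence. Our contribution is the observation that for RobHyt, which lies between zero and the squared loss, these ideas reduce the problem to a single chain of inequalities. No remainder estimate, moment beyond the second or uniform law of large numbers is needed.

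Section~\ref{sec.view} fixes the setting and describes the idea. Section~\ref{sec.main} states the result and a consequence for the private estimator. Section~\ref{sec.ex} gives three examples on the scope of the result, none of which is needed for its proof, and Section~\ref{sec.concl} concludes. The proof itself is in Appendix~\ref{app.prop}.

\section{A One-Sided View of Consistency}
\label{sec.view}

Let $d_1,d_2,\dots$ be independent and identically distributed rows with values in a measurable space $\mathcal D$, and let $\Theta\subset\mathbb R^p$. A \emph{score} is a real function $s(\theta;d)$ that is measurable in $d$ and continuous in $\theta$. The standard example is the regression residual $y-\eta(x^T\theta)$, where $d=(x,y)$ and $\eta$ is the identity or the logistic function. The target of estimation is the minimizer of
\[
Q(\theta):=\E[s(\theta;d_1)^2].
\]

Continuity of the score is not among the numbered assumptions of \citet{sm2021}, but it belongs to their setting: their Section~3.2 differentiates $s$ twice in $\theta$. We make it explicit because their proposition is false if read with no regularity in $\theta$ at all (Section~\ref{ex.reg}). Remark~\ref{rem.lsc} gives a weaker condition that also suffices.

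\subsection{Links with Wald's Argument}

To keep a minimizer out of a ball, it is enough to bound the empirical criterion from below on that ball and from above at the true parameter. Wald obtains the lower bound by replacing each summand with its infimum over the ball. Here the summands also change with $n$, so we extend the infimum over all large values of the tuning constant. The upper bound is supplied by the squared loss. Both bounds are then averages of fixed functions of the rows, to which the ordinary law of large numbers applies. Neither function involves $k_n$, which explains why its rate of divergence is irrelevant.

\section{RobHyt M-Estimation}
\label{sec.main}

\subsection{The Robust Hyperbolic Tangent Estimator}

\begin{definition}[\citealp{sm2021}]
For $k>0$, the RobHyt function is
\[
\rho_k(z):=\frac{k^2}{2}\log\cosh\Big(\frac{2z}{k}\Big).
\]
Given tuning constants $k_n>0$, the estimator $\hat\theta_n$ is any measurable minimizer over $\Theta$ of
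\[
Q_n(\theta):=\frac1n\sum_{i=1}^n\rho_{k_n}(s(\theta;d_i)).
\]
\end{definition}

\begin{remark}
Comparing power series gives $1\le\cosh u\le e^{u^2/2}$, and $\log\cosh u\sim u^2/2$ as $u\to0$. Therefore
\begin{equation}
\label{eq.rho}
0\le\rho_k(z)\le z^2,
\qquad\text{and}\qquad
\rho_k(w)\to z^2\ \text{ as }(k,w)\to(\infty,z).
\end{equation}
Apart from its continuity in $(k,z)$, this is all that the proof uses about the loss.
\end{remark}

Slavkovic and Molinari assert that $\hat\theta_n\to\theta_0$ in probability when $k_n\to\infty$, $s(\theta;d_i)=\mathcal O_p(1)$ and the following conditions hold:
\begin{enumerate}[label=\bfseries(A\arabic*),leftmargin=1.5cm]
\item $\Theta$ is compact.
\item There is $\theta_0\in\Theta$ with $Q(\theta_0)<Q(\theta)$ for every other $\theta\in\Theta$.
\item $Q$ is continuous.
\end{enumerate}
We prove their result in the following stronger form.

\begin{prop}
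\label{prop.main}
In the setting of Section~\ref{sec.view}, assume \textbf{(A1)} and \textbf{(A2)}. Then, for every sequence $k_n\to\infty$,
\[
\hat\theta_n\to\theta_0\quad\text{almost surely.}
\]
\end{prop}

\noindent The proof is given in Appendix~\ref{app.prop}.

\subsection{Objective Perturbation}

The same argument covers the private estimator of \citet{sm2021}, for which they do not give a consistency result. For a fixed privacy budget $\epsilon>0$, this is a measurable choice of
\begin{equation}
\label{eq.dp}
\hat\theta^{DP}_n\in\argmin_{\theta\in\Theta}\Big\{Q_n(\theta)+\frac{\lambda_n}{n\epsilon}\|\theta\|^2+\frac{b_n^T\theta}{n}\Big\},
\end{equation}
where $\|\cdot\|$ is the Euclidean norm and $b_n\in\mathbb R^p$ has density proportional to $\exp(-\epsilon\|b\|/(2\xi_n))$. The positive constants $\xi_n$ and $\lambda_n$ bound, respectively, the gradient norm and the Hessian eigenvalues of $\theta\mapsto\rho_{k_n}(s(\theta;d))$.

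\begin{corol}
\label{cor.dp}
Under the hypotheses of Proposition~\ref{prop.main}, if $\xi_n+\lambda_n=o(n)$, then $\hat\theta_n^{DP}\to\theta_0$ in probability.
\end{corol}

\noindent The proof is given in Appendix~\ref{app.cor}. For linear regression with $\|x\|\le C$, the bounds $|\rho_k'|\le k$ and $0\le\rho_k''\le2$ allow $\xi_n=Ck_n$ and $\lambda_n=2C^2$. The corollary then covers every $k_n\to\infty$ with $k_n=o(n)$.

\section{Examples}
\label{sec.ex}

In each example a row contains a fair sign $\sigma\in\{-1,1\}$, independent of its other entries, which makes the score symmetric with mean zero. We use the bounds
\begin{equation}
\label{eq.abs}
|z|-k/2\le\rho_k(z)/k\le|z|,
\end{equation}
which follow from $e^{|u|}/2\le\cosh u\le e^{|u|}$.

\subsection{Regularity: The Score Cannot Be Arbitrary}
\label{ex.reg}

Let $\Theta=[0,2]$ and $d=(\sigma,u_1,u_2,\dots)$, where the $u_j\in\{0,1\}$ are independent fair bits. Set
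\[
s(\theta;d)=\begin{cases}\sqrt2\,u_j\,\sigma(1+\theta)&\text{if }\theta=1+1/j\text{ for an integer }j\ge1,\\ \sigma(1+\theta)&\text{otherwise.}\end{cases}
\]
This function is bounded and $Q(\theta)=(1+\theta)^2$, so \textbf{(A1)}--\textbf{(A3)} hold with $\theta_0=0$. For each $n$, almost surely there is a $j$ for which the $j$th bit vanishes in all $n$ rows, since these events are independent and have probability $2^{-n}$. Then $Q_n(1+1/j)=0$, while $Q_n>0$ on $[0,1]$. Hence $\hat\theta_n>1$ almost surely, whatever the tuning constants.

\subsection{Uniform Convergence: Failure for a Smooth Score}

Let $\Theta=[0,1]$ and $d=(\sigma,J)$, where $J$ is a positive integer with $\mathbb P(J\ge j)=j^{-1/4}$. Thus $p_j:=\mathbb P(J=j)\le j^{-5/4}$. Choose smooth functions $\varphi_j:\Theta\to[0,1]$, supported in $(1/(j+1),1/j)$ and with maximum $1$, and set
\[
s(\theta;d)=\sigma\big(\theta+\sqrt J\,\varphi_J(\theta)\big).
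\]
Then $\sup_\theta|s(\theta;d)|\le1+\sqrt J=\mathcal O_p(1)$ and
\[
Q(\theta)=\theta^2+\sum_{j\ge1}p_j\big(2\theta\sqrt j\,\varphi_j(\theta)+j\varphi_j(\theta)^2\big).
\]
The summands are nonnegative, have disjoint supports and are at most $3j^{-1/4}$. The series therefore converges uniformly, $Q\le4$, and \textbf{(A1)}--\textbf{(A3)} hold with $\theta_0=0$.

For $z\ge0$, the derivative $\rho_k'(z)=k\tanh(2z/k)$ is nondecreasing in $k$ by concavity of $\tanh$. Hence $\rho_k(z)\ge\rho_1(z)\ge|z|-1$ for all $k\ge1$ and all $z$. With probability $1-(1-1/n)^n\ge1-1/e$, one of the first $n$ rows has $J_i\ge n^4$. On this event, if $k_n\ge1$, we have $Q_n\ge(n^2-1)/n$ at a maximizer of $\varphi_{J_i}$, and so
\[
\sup_{\theta\in\Theta}|Q_n(\theta)-Q(\theta)|\ge n-5.
\]
Uniform convergence in probability, which is condition (A4) of \citet{sm2021} and the goal of their proof, thus fails for every $k_n\to\infty$. Proposition~\ref{prop.main} still applies.

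\subsection{Tuning: Constants That Tend to Zero}

Corollary~1 of \citet{sm2021} asserts that, for symmetrically distributed scores, consistency also holds when $k_n\to0$ and $\sqrt n\,k_n\to\infty$. This secondary claim is false as stated. Let $\Theta=[0,1]$ and $s(\theta;d)=\sigma(y-\theta)$, where $d=(\sigma,y)$ and $y$ is Bernoulli with mean $1/4$. The score is bounded, smooth and symmetrically distributed for every $\theta$, and $Q(\theta)=3/16+(\theta-1/4)^2$.

Writing $\bar y_n$ for the sample mean, we have $n^{-1}\sum_i|y_i-\theta|=\bar y_n+(1-2\bar y_n)\theta$. By \eqref{eq.abs}, the inequality $Q_n(\hat\theta_n)\le Q_n(0)$ gives $(1-2\bar y_n)\hat\theta_n\le k_n/2$. So whenever $k_n\to0$, the estimator converges almost surely to $0$, although $\theta_0=1/4$.

\section{Conclusions and Outlook}
\label{sec.concl}

Consistency of the RobHyt estimator follows from the fact that its loss is nonnegative and approaches the squared loss from below. The proof applies unchanged to any jointly continuous family satisfying \eqref{eq.rho}, including the Huber and Pseudo-Huber losses when scaled to have limit $z^2$. It gives no rate of convergence. Choosing $k_n$ to balance bias against privacy noise would require quantitative assumptions, such as those used by \citet{sun2020} for Huber regression with a growing threshold.

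\appendix

\section{Proofs}

\subsection{Proof of Proposition \ref{prop.main}}
\label{app.prop}

\begin{proof}
Fix $\theta\ne\theta_0$ in $\Theta$. For integers $m\ge1$, let $B_m:=\{t\in\Theta:\|t-\theta\|<1/m\}$ and
\[
g_m(d):=\inf_{k\ge m,\ t\in B_m}\rho_k(s(t;d)).
\]
By continuity the infimum can be taken over a countable dense set, so $g_m$ is measurable. By \eqref{eq.rho} and the continuity of the score, $0\le g_m(d)\uparrow s(\theta;d)^2$. Monotone convergence and \textbf{(A2)} give $\E[g_m(d_1)]\uparrow Q(\theta)>Q(\theta_0)$, so we can fix $m$ with $\E[g_m(d_1)]>Q(\theta_0)$.

For all large $n$ we have $k_n\ge m$. If also $\hat\theta_n\in B_m$, then the definition of $g_m$, the minimality of $\hat\theta_n$ and \eqref{eq.rho} give, in turn,
\begin{equation}
\label{eq.chain}
\frac1n\sum_{i=1}^n g_m(d_i)\ \le\ Q_n(\hat\theta_n)\ \le\ Q_n(\theta_0)\ \le\ \frac1n\sum_{i=1}^n s(\theta_0;d_i)^2.
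\end{equation}
By the strong law of large numbers for nonnegative variables, the left side tends almost surely to $\E[g_m(d_1)]$ and the right side to the strictly smaller value $Q(\theta_0)$. Hence, almost surely, $\hat\theta_n\in B_m$ for only finitely many $n$.

Every $\theta\ne\theta_0$ is the center of such a ball. For $r>0$, finitely many of these balls cover $\{\theta\in\Theta:\|\theta-\theta_0\|\ge r\}$, which is compact by \textbf{(A1)}. So, almost surely, $\|\hat\theta_n-\theta_0\|<r$ for all large $n$. Taking $r=1,\frac12,\frac13,\dots$ completes the proof.
\end{proof}

\begin{remark}
\label{rem.lsc}
The proof also covers discontinuous scores, provided a measurable minimizer $\hat\theta_n$ is given. It suffices that $s$ be jointly measurable and that, for each $\theta$, the function $|s(\cdot\,;d)|$ be lower semicontinuous at $\theta$ for almost every $d$. Since $\rho_k(z)$ is an increasing function of $|z|$, \eqref{eq.rho} still gives $g_m(d)\uparrow s(\theta;d)^2$ almost everywhere. Each set $\{g_m<a\}$ is the projection onto $\mathcal D$ of a product-measurable subset of $\mathbb R^{p+1}\times\mathcal D$. Such projections are measurable for the completed law of $d_1$ \citep[Theorem~III.23]{castaing1977}. The rest of the proof is unchanged.
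\end{remark}

\subsection{Proof of Corollary \ref{cor.dp}}
\label{app.cor}

\begin{proof}
Let $R:=\max_{\theta\in\Theta}\|\theta\|$. Comparing the objective in \eqref{eq.dp} at $\hat\theta_n^{DP}$ and at $\theta_0$ gives
\[
Q_n(\hat\theta_n^{DP})\le Q_n(\theta_0)+\delta_n,
\qquad
\delta_n:=\frac{\lambda_nR^2}{n\epsilon}+\frac{2R\|b_n\|}{n}.
\]
Polar coordinates show that $\|b_n\|$ has a Gamma distribution with mean $2p\xi_n/\epsilon$, so $\delta_n\to0$ in probability.

Take $g_m$ and $B_m$ as in the preceding proof. If $k_n\ge m$ and $\hat\theta_n^{DP}\in B_m$, then, as in \eqref{eq.chain},
\[
\frac1n\sum_{i=1}^n\big(g_m(d_i)-s(\theta_0;d_i)^2\big)\le\delta_n.
\]
The left side tends almost surely to $\E[g_m(d_1)]-Q(\theta_0)>0$, so $\mathbb P(\hat\theta_n^{DP}\in B_m)\to0$. A union bound over the same finite cover gives $\mathbb P(\|\hat\theta_n^{DP}-\theta_0\|\ge r)\to0$ for every $r>0$.
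\end{proof}

\end{document}
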